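\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{cite}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\bar{\mathcal{X}}}
\newcommand{\xb}{\bar{x}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}
\title{A Block Descent Proof of the Convergence Guarantees of Two-level ADMM for AC OPF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the global convergence and iteration complexity theorems of Sun and Sun for their two-level alternating direction method of multipliers (ADMM) for AC optimal power flow (OPF). Once its multiplier is eliminated, the inner ADMM is block coordinate descent on an explicit penalty function. Sufficient decrease, the lower bound and the feasibility estimate can all be read from this function, and one limit argument covers both outer update rules. One assertion of the original theorem needs a correction. Under the unsafeguarded update rule, the conclusions are guaranteed at every limit point if and only if the thresholds of the rule are summable; a two-bus network shows necessity. For arbitrary thresholds they hold at some limit point.
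\end{abstract}

\begin{IEEEkeywords}
Optimal power flow, alternating direction method of multipliers, block coordinate descent, iteration complexity.
\end{IEEEkeywords}

\section{Introduction}
When a power grid is split into regions, the AC optimal power flow (OPF) problem becomes a family of nonconvex regional problems tied together by linear consensus constraints. The alternating direction method of multipliers (ADMM) lets the regions work in parallel, but it can diverge on such problems. Sun and Sun \cite{opf} obtained a method with guarantees by running a three-block ADMM inside an augmented Lagrangian method (ALM). Their Theorem~1 describes its limit points, and their Theorem~2 bounds its number of iterations. The proofs import one lemma and three theorems from a companion paper \cite{twolevel}.

In this paper, we prove both results from the definitions, and we determine the exact range of validity of the first.

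\subsection{Literature Review}
The standard analysis of nonconvex ADMM \cite{hong,lipong,wang} uses the augmented Lagrangian as a potential. The dual step increases this potential, so one bounds the dual step by a primal step and shows that the primal decrease is larger. A second argument bounds the potential from below. The two-level method is analyzed in this way in \cite{twolevel}, and its extension by Tang and Daoutidis \cite{ellada} rests on the same descent lemma. Gholami et al. \cite{gholami} apply the method to security-constrained OPF.

The idea of eliminating the multiplier has several precedents. The relation we use for it is part of \cite[Lemma~1]{twolevel}. Wang, Yin and Zeng \cite[Sec.~1.2]{wang} substitute such a relation in an example, and remark that ADMM then resembles coordinate descent. Hossain and Fahim \cite{hossain} substitute it to study the stalling points of an ADMM with a quadratic block. Our identity \eqref{eq:phi} is the equality case, for a quadratic last block, of the inequality commonly used to bound the potential from below; see, e.g., Lin, Ma and Zhang \cite[Eq.~(34)]{lin}.

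For the outer level, dividing the stationarity conditions by the penalty is a classical device \cite{andreani}, also used in \cite{opf}. Controlling the ratio of an unsafeguarded multiplier to the penalty through decreasing thresholds is an idea of Conn, Gould and Toint \cite{cgt}.

\subsection{Contribution}
We use the identity \eqref{eq:phi} to describe the algorithm itself. Every step of the inner level is then a descent step, and there is no dual ascent to compensate. The same formula gives the lower bound and the feasibility estimate in one line. At the outer level, the two separate proofs for the two update rules, and the nested cases in the second of them, are replaced by one observation: at an infeasible limit point, the inner multiplier divided by the penalty tends to the consensus residual. No convergence result for ADMM or ALM is quoted.

We obtain the complexity theorem of \cite{opf} in full, with its leading constant halved. We obtain the global convergence theorem in full for the safeguarded update rule. For the unsafeguarded rule, its assertion about arbitrary limit points cannot be proved as printed, because it is false whenever the thresholds are not summable. We prove it for all summable thresholds, and for at least one limit point in all other cases.

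\subsection{Notation and Organization}
Norms are Euclidean for vectors and spectral for matrices, and $\mathbf{j}=\sqrt{-1}$. For a closed set $C$, $N_C(x)$ is the limiting normal cone \cite[Def.~6.3]{rw}. It is a cone, it is the usual normal cone when $C$ is convex or a smooth manifold, and its graph is closed: if $x_k\to x$ in $C$ and $N_C(x_k)\ni v_k\to v$, then $v\in N_C(x)$ \cite[Ch.~6]{rw}. We always write
\[
r=Ax+B\xb
\]
for the consensus residual, and $r^+$, $r^k$, $r^*$ for its values at points with the same superscript.

Section~\ref{sec:background} recalls the problem and the algorithm. Section~\ref{sec:reform} rewrites the inner level. Section~\ref{sec:conv} states the two theorems and the counterexample, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Background}\label{sec:background}
\subsection{Distributed AC OPF Formulation}
The regional form of AC OPF in \cite[Sec.~III]{opf} is
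\begin{equation}\label{eq:P}
\min_{x\in\X,\ \xb\in\Xb}\ c(x)\quad\text{s.t.}\quad Ax+B\xb=0.
\end{equation}
The vector $x$ collects the generator outputs and voltages of all regions, including their copies of neighboring voltages. The set $\X$ is the product of the regional feasible sets, and $c$ is the generation cost. The vector $\xb$ holds one global copy of each boundary voltage and ranges over a simple set $\Xb$, such as a box. The linear constraint equates local and global copies. Our convergence proofs allow arbitrary matrices $A$ and $B$.

Given a multiplier $\lambda$ and a penalty $\beta>0$, the inner level works on the relaxation
\begin{equation}\label{eq:R}
\min_{x\in\X,\ \xb\in\Xb,\ z}\ c(x)+\langle\lambda,z\rangle+\frac{\beta}{2}\|z\|^2
\quad\text{s.t.}\quad r+z=0.
\end{equation}

\begin{definition}[{\cite[Defs.~1 and 2]{opf}}]\label{def:stat}
Let $x\in\X$, $\xb\in\Xb$ and $y$ satisfy
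\begin{subequations}\label{eq:stat}
\begin{align}
d_1&\in\nabla c(x)+A^\top y+N_{\X}(x),\\
d_2&\in B^\top y+N_{\Xb}(\xb)
\end{align}
\end{subequations}
for some $d_1,d_2$ of norm at most $\epsilon$. Then $(x,\xb,y)$ is $\epsilon$-stationary for \eqref{eq:P} if $\|r\|\le\epsilon$, and $(x,\xb,z,y)$ is $\epsilon$-stationary for \eqref{eq:R} if $\|r+z\|\le\epsilon$ and
\begin{equation}\label{eq:y}
y=-\lambda-\beta z.
\end{equation}
Stationary means $0$-stationary.
\end{definition}

\subsection{The Two-level ADMM Algorithm}
With the ADMM penalty $\rho=2\beta$ prescribed in \cite{opf}, the augmented Lagrangian of \eqref{eq:R} is
\begin{align*}
L(x,\xb,z,y)={}&c(x)+\langle\lambda,z\rangle+\frac{\beta}{2}\|z\|^2\\
&+\langle y,r+z\rangle+\beta\|r+z\|^2.
\end{align*}
Algorithm~\ref{alg} is \cite[Algorithm~1]{opf} with the regional updates written as vector updates.

\begin{algorithm}[ht]
\caption{Two-level ADMM \cite{opf}}\label{alg}
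\begin{algorithmic}[1]
\STATE choose $\lambda^1$ in a bounded box $[\underline\lambda,\overline\lambda]$ and $\beta^1>0$
\FOR{$k=1,2,\dots$}
\STATE set $(\lambda,\beta)=(\lambda^k,\beta^k)$; choose $x\in\X$, $\xb\in\Xb$, and $z,y$ satisfying \eqref{eq:y}\label{line:init}
\REPEAT
\STATE compute $x^+\in\X$ as in Assumption~\ref{ass}(b)
\STATE $\xb^+\in\arg\min_{\Xb}L(x^+,\cdot,z,y)$
\STATE $z^+=\arg\min L(x^+,\xb^+,\cdot,y)$
\STATE $y^+=y+2\beta(r^++z^+)$\label{line:dual}
\STATE $(x,\xb,z,y)\gets(x^+,\xb^+,z^+,y^+)$
\UNTIL{the inner stopping test holds}
\STATE call the result $(x^k,\xb^k,z^k,y^k)$; choose $(\lambda^{k+1},\beta^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
(a) The function $c$ is continuously differentiable, $\X$ is compact, and $\Xb$ is compact and convex.

(b) The point $x^+$ satisfies $L(x^+,\xb,z,y)\le L(x,\xb,z,y)$ and $0\in\nabla_xL(x^+,\xb,z,y)+N_{\X}(x^+)$.
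\end{assumption}

Assumption~1 of \cite{opf} imposes these conditions region by region, which implies the form above. In particular, $x^+$ need not be a local minimizer.

\section{A Primal Reformulation of the Inner Level}\label{sec:reform}
Fix $\lambda$ and $\beta$. By line~\ref{line:dual}, the optimality condition of the $z$-step reads $\lambda+\beta z^++y^+=0$. So \eqref{eq:y}, which holds at the start, holds at every inner iterate. Substitute it in $L$ and use $\|z\|^2-2\langle z,r+z\rangle=\|r\|^2-\|r+z\|^2$. For all $(x,\xb,z)$, the value $L(x,\xb,z,-\lambda-\beta z)$ equals
\begin{equation}\label{eq:phi}
\Phi(x,\xb,z):=c(x)-\langle\lambda,r\rangle+\frac{\beta}{2}\|r\|^2+\frac{\beta}{2}\|r+z\|^2.
\end{equation}
Hence the $x$-step and the $\xb$-step are block steps on $\Phi$.

To identify the other two steps, put
\[
u=B(\xb^+-\xb),\qquad w=z^+-z,\qquad \delta=\|u\|+\|w\|.
\]
By \eqref{eq:y}, line~\ref{line:dual} says that $-\beta w=2\beta(r^++z^+)$. Therefore
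\begin{equation}\label{eq:third}
r^++z^+=-\tfrac12w,\qquad r^++z=-\tfrac32w.
\end{equation}
In words, \emph{the $z$-step and the dual step together divide the vector $r+z$ by three}. This changes only the last square in \eqref{eq:phi}.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, each inner iteration decreases $\Phi$ by at least $\beta\delta^2/2$. The new iterate satisfies \eqref{eq:stat} with
\[
\|d_1\|\le2\beta\|A\|\delta,\qquad \|d_2\|\le2\beta\|B\|\delta,
\]
and it has $\|r^++z^+\|\le\delta/2$.
\end{lemma}

By \eqref{eq:phi} and compactness, $\Phi$ is bounded below. Thus $\delta\to0$, and every inner loop reaches any positive tolerance after finitely many iterations.

\section{Convergence and Related Issues}\label{sec:conv}
\subsection{Global Convergence}
Fix $\gamma>1$ (called $c$ in \cite{opf}), $\theta\in[0,1)$, and thresholds $\eta_k\ge0$ with $\eta_k\to0$. The safeguarded rule is\footnote{The test is printed with $z^{k+1}$ in \cite[Eq.~(21b)]{opf}. We use $z^{k-1}$, as in \cite[Algorithm~2]{twolevel}; the vector $z^0$ is arbitrary.}
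\begin{subequations}\label{eq:rule1}
\begin{align}
\lambda^{k+1}&=\mathrm{Proj}_{[\underline\lambda,\overline\lambda]}(\lambda^k+\beta^kz^k),\label{eq:proj}\\
\beta^{k+1}&=\begin{cases}\beta^k&\text{if }\|z^k\|\le\theta\|z^{k-1}\|,\\ \gamma\beta^k&\text{otherwise,}\end{cases}
\end{align}
\end{subequations}
and the unsafeguarded rule is
\begin{equation}\label{eq:rule2}
(\lambda^{k+1},\beta^{k+1})=\begin{cases}(\lambda^k+\beta^kz^k,\beta^k)&\text{if }\|z^k\|\le\eta_k,\\ (\lambda^k,\gamma\beta^k)&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Global Convergence]\label{thm:global}
Let Assumption~\ref{ass} hold, let $(x^k,\xb^k,z^k,y^k)$ be $\epsilon_k$-stationary for the $k$-th problem \eqref{eq:R} with $\epsilon_k\to0$, and use rule \eqref{eq:rule1} or rule \eqref{eq:rule2}.
\begin{enumerate}
\item The sequence $\{(x^k,\xb^k,z^k)\}$ is bounded. Each of its limit points $(x^*,\xb^*,z^*)$ has $x^*\in\X$ and $\xb^*\in\Xb$.
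\end{enumerate}
The next two claims hold at every limit point under \eqref{eq:rule1}. Under \eqref{eq:rule2}, they hold at every limit point if $\sum_k\eta_k<\infty$ or $\{\lambda^k\}$ is bounded, and at some limit point in all cases.
\begin{enumerate}
\setcounter{enumi}{1}
\item The pair $(x^*,\xb^*)$ is feasible for \eqref{eq:P}, or else it is stationary for minimizing $\frac12\|r\|^2$ over $\X\times\Xb$, that is,
\begin{equation}\label{eq:feas}
0\in A^\top r^*+N_{\X}(x^*),\quad 0\in B^\top r^*+N_{\Xb}(\xb^*).
\end{equation}
\item If $y^k\to y^*$ along a subsequence on which $(x^k,\xb^k,z^k)\to(x^*,\xb^*,z^*)$, then $(x^*,\xb^*,y^*)$ is stationary for \eqref{eq:P}.
\end{enumerate}
\end{theorem}

Claim~3 is stated in \cite{opf} under the further hypothesis that \eqref{eq:P} is feasible and has a stationary point. Our proof does not need it.

\subsection{Iteration Complexity}
Now let $\beta^k=\gamma^k\beta^0$ with $\beta^0>0$, and update $\lambda^k$ by \eqref{eq:proj}. The constants of \cite{opf} are
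\begin{align*}
\tau&=2\max\Big\{\|A\|,\|B\|,\frac{1}{4\beta^0}\Big\},& M&=\max_{[\underline\lambda,\overline\lambda]}\|\lambda\|,\\
\underline L&=\min_{\X}c-M^2/\beta^0,& r_{\max}&=\max_{\X\times\Xb}\|r\|.
\end{align*}
Given $\epsilon>0$, the $k$-th inner loop stops as soon as
\begin{equation}\label{eq:test}
\beta^k\tau\delta\le\epsilon.
\end{equation}

\begin{theorem}[Iteration Complexity]\label{thm:complexity}
Let Assumption~\ref{ass} hold, and let $\overline L<\infty$ bound the value of $L$ at the start of every inner loop. Put $\Delta=\overline L-\underline L$. Then each inner loop returns an $\epsilon$-stationary point of \eqref{eq:R}, and the first $K$ loops together take at most
\[
T(K)=\frac{2\beta^0\Delta\tau^2\gamma}{\gamma-1}\cdot\frac{\gamma^K-1}{\epsilon^2}+K
\]
iterations. The output of loop
\[
K_1=\left\lceil\log_\gamma\frac{2(\Delta+Mr_{\max})}{\beta^0\epsilon^2}\right\rceil
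\]
is $\epsilon$-stationary for \eqref{eq:P}, and $T(K_1)=\mathcal O(\epsilon^{-4})$. If also $\|\lambda^k+\beta^kz^k\|\le\Lambda$ for all $k$, then the output of loop
\[
K_2=\max\left\{\left\lceil\log_\gamma\frac{1}{\beta^0\tau}\right\rceil,\left\lceil\log_\gamma\frac{2(\Lambda+M)}{\beta^0\epsilon}\right\rceil\right\}
\]
is $\epsilon$-stationary for \eqref{eq:P}, and $T(K_2)=\mathcal O(\epsilon^{-3})$. A value of $K_1$ or $K_2$ below $1$ is read as $1$.
\end{theorem}

Two remarks relate this statement to \cite[Theorem~2]{opf}.
\begin{enumerate}
\item The numbers $K_1$ and $K_2$ are the same. The leading factor of $T(K)$ is $4$ there and $2$ here.
\item The statement in \cite{opf} leaves the inner stopping test implicit, and its proof selects an iterate that satisfies \eqref{eq:test}. Our proof also allows a loop to stop earlier, at any $\epsilon$-stationary point of \eqref{eq:R}. For the claim about $K_2$, the output of that loop must then have $\|r+z\|\le\epsilon/2$.
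\end{enumerate}

\subsection{A Counterexample for Nonsummable Thresholds}
Theorem~1 of \cite{opf} asks only that $\eta_k\to0$, and its third claim concerns an arbitrary limit point. The proof there treats the iterates as convergent, and infers $z^k\to0$ if the first branch of \eqref{eq:rule2} occurs infinitely often. However, those indices may all lie outside the subsequence that defines the limit point. The next result shows that this gap cannot be closed.

\begin{proposition}\label{prop}
There is a two-bus OPF instance, feasible and with a stationary point, that has the following property. For all thresholds with $\eta_k\to0$ and $\sum_k\eta_k=\infty$, some run of Algorithm~\ref{alg} with rule \eqref{eq:rule2} satisfies Assumption~\ref{ass}, has $\eta_k$-stationary outputs, and has a limit point at which claims 2 and 3 both fail.
\end{proposition}

In this run every block subproblem is solved to global optimality. The construction uses the free choice of starting point in line~\ref{line:init} and the inexactness of the inner loops, both of which \cite{opf} permits. Runs whose iterates converge are unaffected, since they have only one limit point and Theorem~\ref{thm:global} applies to it.

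\section{Conclusion}\label{sec:conclusion}
The inner level of the two-level ADMM is block descent on the function \eqref{eq:phi}. This fact and one limit argument yield the convergence and complexity guarantees of the method. With the unsafeguarded rule, the thresholds should be chosen summable. We have not determined whether this is still necessary when each inner loop starts from the previous output.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem}}
\begin{proof}
The $x$-step does not increase $\Phi$, by Assumption~\ref{ass}(b). In the variable $\xb$, the function $\Phi$ is quadratic with second-order part $\beta\|B\xb\|^2$. Expand it about its minimizer $\xb^+$ over the convex set $\Xb$. The linear term is nonnegative on $\Xb$, so the $\xb$-step gains at least $\beta\|u\|^2$. By \eqref{eq:third}, replacing $z$ by $z^+$ gains $\frac{\beta}{2}(\frac94-\frac14)\|w\|^2=\beta\|w\|^2$. The total gain is at least $\beta(\|u\|^2+\|w\|^2)\ge\beta\delta^2/2$.

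By line~\ref{line:dual},
\begin{align*}
y+2\beta(Ax^++B\xb+z)&=y^+-2\beta(u+w),\\
y+2\beta(Ax^++B\xb^++z)&=y^+-2\beta w.
\end{align*}
So the optimality conditions of the $x$-step and the $\xb$-step are \eqref{eq:stat} at the new iterate, with $d_1=2\beta A^\top(u+w)$ and $d_2=2\beta B^\top w$. Finally, $\|r^++z^+\|=\|w\|/2$ by \eqref{eq:third}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Compactness and $\|r^k+z^k\|\le\epsilon_k$ give claim~1, and show that $z^*=-r^*$ at every limit point. If $z^*=0$, the limit point is feasible, and claim~3 follows by passing to the limit in \eqref{eq:stat}.

Now let $z^*\ne0$. Then $\beta^k\to\infty$, since otherwise the test in \eqref{eq:rule1} or \eqref{eq:rule2} holds for all large $k$ and forces $z^k\to0$. Suppose that
\begin{equation}\label{eq:ratio}
\lambda^k/\beta^k\to0.
\end{equation}
Along any subsequence converging to the limit point, \eqref{eq:y} gives
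\[
y^k/\beta^k=-\lambda^k/\beta^k-z^k\to r^*\ne0.
\]
Dividing \eqref{eq:stat} by $\beta^k$ and passing to the limit yields \eqref{eq:feas}, which is claim~2. Also $\|y^k\|\to\infty$ along the subsequence, so claim~3 holds vacuously.

Condition \eqref{eq:ratio} is clear if $\{\lambda^k\}$ is bounded, as it is under \eqref{eq:rule1}. Under \eqref{eq:rule2} we have $\|\lambda^{i+1}-\lambda^i\|\le\beta^i\eta_i\le\beta^k\eta_i$ for $i<k$, and hence
\[
\frac{\|\lambda^k\|}{\beta^k}\le\frac{\|\lambda^j\|}{\beta^k}+\sum_{i\ge j}\eta_i\qquad(j<k).
\]
If the thresholds are summable, letting $k\to\infty$ and then $j\to\infty$ gives \eqref{eq:ratio}.

It remains to find one suitable limit point when $\{\lambda^k\}$ is unbounded under \eqref{eq:rule2}. In that case $\|z^k\|\le\eta_k$ infinitely often, so some limit point has $z^*=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}
\begin{proof}
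Consider loop $k$, where $\beta=\beta^k\ge\beta^0$ and $\|\lambda\|\le M$. Since $\Phi$ equals $L$ at the start and never increases, \eqref{eq:phi} gives, at every iterate,
\begin{equation}\label{eq:sandwich}
\overline L\ \ge\ \Phi\ \ge\ \min_{\X}c-M\|r\|+\frac{\beta}{2}\|r\|^2\ \ge\ \underline L.
\end{equation}
The last step uses $\frac\beta2s^2-Ms\ge-M^2/(2\beta)$.

By Lemma~\ref{lem}, an iteration that fails \eqref{eq:test} decreases $\Phi$ by more than $\epsilon^2/(2\beta\tau^2)$. So the loop takes at most $2\beta^k\tau^2\Delta/\epsilon^2+1$ iterations, and summing over $k\le K$ gives $T(K)$. When \eqref{eq:test} holds, Lemma~\ref{lem} and the definition of $\tau$ give $\|d_1\|,\|d_2\|\le\epsilon$ and
\begin{equation}\label{eq:d3}
\|r^k+z^k\|\le\frac{\epsilon}{2\beta^k\tau}\le\epsilon.
\end{equation}
Thus the output is $\epsilon$-stationary for \eqref{eq:R}, and also for \eqref{eq:P} if $\|r^k\|\le\epsilon$.

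By \eqref{eq:sandwich} and $\min_{\X}c\ge\underline L$, we have $\|r^k\|^2\le2(\Delta+Mr_{\max})/\beta^k$, which is at most $\epsilon^2$ for $k=K_1$. Under the additional hypothesis, $\|z^k\|\le(\Lambda+M)/\beta^k$. For $k=K_2$, \eqref{eq:d3} then gives
\[
\|r^k\|\le\frac{\epsilon}{2\beta^k\tau}+\frac{\Lambda+M}{\beta^k}\le\frac\epsilon2+\frac\epsilon2.
\]
The orders of $T(K_1)$ and $T(K_2)$ follow from $\gamma^{K_1}=\mathcal O(\epsilon^{-2})$ and $\gamma^{K_2}=\mathcal O(\epsilon^{-1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Take two buses joined by a line. Each bus is a region and has a generator of zero cost. Fix all voltage magnitudes at $1$, including those of the local copies, and take generator and line limits so wide that they are never active. The generator outputs are smooth functions of the voltages and enter neither $c$ nor $r$, so we omit them. We also omit the three copies of the voltage at bus~2, which will stay at $1$ with zero slacks and multipliers.

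Identify the plane with $\mathbb C$ and let $S$ be the unit circle. What remains is $c=0$ and
\[
x=(v,v')\in S\times S,\quad \xb\in[-1,1]^2,\quad r=(v-\xb,\,v'-\xb).
\]
Let $e=(1,-1)\in\mathbb C^2$, and note that $B^\top e=0$. We use the two points
\begin{align*}
P:\ & x=(1,1),&&\xb=1,&&r=0,\\
Q:\ & x=\big(\tfrac{1+\mathbf j\sqrt3}{2},\tfrac{-1+\mathbf j\sqrt3}{2}\big),&&\xb=\tfrac{\mathbf j\sqrt3}{2},&&r=\tfrac12e.
\end{align*}
The point $P$ is feasible, and it is stationary with $y=0$. The point $Q$ is infeasible. It also violates \eqref{eq:feas}, because $\frac12$ is not normal to $S$ at $(1+\mathbf j\sqrt3)/2$.

Start from $\lambda^1=0$. We maintain $\lambda^k=\beta^k\mu_ke$ with $0\le\mu_k\le\frac12$. For $z=\zeta e$ with $\zeta$ real, \eqref{eq:phi} equals
\begin{equation}\label{eq:example}
\beta^k\big\|r-\tfrac12(\mu_k-\zeta)e\big\|^2
\end{equation}
up to terms independent of $(x,\xb)$. Each inner loop performs one iteration, of one of two types.

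\emph{Type I: $\mu_k=\frac12$ and $\eta_k<\frac12$.} Start at $Q$ with $z=-\frac12e$ and $y=0$. Both \eqref{eq:example} and $r+z$ vanish, so nothing moves. The output is exactly stationary for \eqref{eq:R}, with $y^k=0$. Since $\|z^k\|=1/\sqrt2>\eta_k$, the penalty grows and $\mu_{k+1}=1/(2\gamma)$.

\emph{Type II: all other cases.} Put
\[
h_k=\min\Big\{\frac{\eta_k}{2},\ \frac12-\mu_k\Big\}
\]
and start at $P$ with $z=3h_ke$. By \eqref{eq:example}, the exact $x$-step projects the positive numbers $1\pm\frac12(\mu_k-3h_k)$ onto $S$, so $x$ stays at $(1,1)$. Since $B^\top e=0$, $\xb$ stays at $1$. By \eqref{eq:third}, $z^k=h_ke$. Then $y^k$ is a real multiple of $e$, so \eqref{eq:stat} holds with $d_1=d_2=0$. Also $\|r^k+z^k\|=\|z^k\|=\sqrt2h_k\le\eta_k$. Thus the output is $\eta_k$-stationary, the first branch of \eqref{eq:rule2} applies, and $\mu_{k+1}=\mu_k+h_k$.

Suppose that type~I occurs only finitely often. Then for all large $k$ we have $\mu_k<\frac12$, and therefore $\mu_{k+1}=\mu_k+\eta_k/2$. This contradicts $\sum_k\eta_k=\infty$. So the run returns $Q$, with $z^k=-\frac12e$ and $y^k=0$, infinitely often. Claims 2 and 3 both fail at this limit point.
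\end{proof}

\end{document}
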